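# Minimax rates for direct effects under additivity and symmetry assumptions on network interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sussman and Airoldi (2017) organized assumptions on network interference into twelve models and optimized linear unbiased estimators of the average direct effect for a given design. We determine what is achievable when both the design and the estimator are unrestricted. We assume bounded outcomes and take the worst case over known networks with $n$ units and in- and out-degrees at most $d$, where $n\ge d^2$. The twelve models fall into four classes, with minimax mean square errors of order $1/n$, $d^{1/2}/n$, $d^{5/8}/n$ and $d/n$. The third rate is determined up to a factor $\log d$, and the others up to constants. Unbiased estimators attain all the upper bounds, and in eleven models they can be taken linear. In the twelfth, where the effects of neighbors add but may interact with a unit's own treatment, the best rate for linear estimators is $d^{2/3}/n$. Linearity therefore costs a power of the degree.

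**Keywords:** causal inference, network interference, minimax lower bounds, experimental design, unbiased estimation, nonlinear estimation

## 1 Introduction

Experimenters who study connected units often restrict how one unit's treatment can act on another's outcome. They may assume that the effects of different neighbors add, or that only the number of treated neighbors matters. Such restrictions are hard to verify, and they are made in the hope of more precise estimates.

Sussman and Airoldi (2017) combined four restrictions into twelve models. For a given design, they chose among linear unbiased estimators (LUEs) of the average direct effect by minimizing integrated variance (MIV). They noted that nonlinear estimators can also be unbiased, questioned whether unbiasedness should be required, and left the joint choice of design and estimator open.

This raises two questions. (i) How much precision does each assumption buy when the design and estimator are chosen freely? (ii) How much of it is lost by requiring a linear unbiased estimator?

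We answer both for bounded outcomes, in the worst case over networks with in- and out-degrees at most $d\le\sqrt n$. Unless interference effects are additive, the other assumptions do not improve the rate $d/n$. Additive interference alone gives $d^{5/8}/n$, up to a logarithm. Adding either symmetry assumption gives $d^{1/2}/n$, and adding additivity of main effects gives $1/n$. Unbiasedness changes none of these exponents. Linearity changes exactly one, from $5/8$ to $2/3$.

In Section 2 we review earlier work, and in Section 3 we state the models and the main theorem. Section 4 proves the lower bounds. Sections 5 and 6 construct linear and nonlinear unbiased estimators, and Section 7 discusses limitations. The longer variance calculations are in the appendices.

## 2 Background

The closest results concern models without additivity. Under arbitrary neighborhood interference, Kandiros et al. (2024) estimate the direct effect with variance $O(d/n)$. Kandiros, Harshaw and Sävje (2026) prove lower bounds over all designs and estimators, which show that this rate is optimal in the worst case. Karwa and Airoldi (2026) extend the minimax theory to general exposure mappings and study the price of unbiasedness. In these theories the potential outcomes at different exposures vary freely. Additivity ties them together, so those lower bounds do not apply.

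For structured models, Kung and Sussman (2022) extend MIV LUEs to additive exposure models, and Jagadeesan, Pillai and Volfovsky (2020) construct designs for the direct effect. Cortez-Rodriguez, Eichhorn and Yu (2023) give upper and lower bounds for the total effect under Bernoulli designs. In our theorem, the rate for arbitrary neighborhood interference is known and the rate $1/n$ is elementary. The main contribution is the three intermediate exponents $1/2$, $5/8$ and $2/3$.

Several ingredients are borrowed. The lower bounds use the van Trees argument (Gill and Levit, 1995) and the inability of linear rules to exploit sparsity (Donoho and Johnstone, 1994). The designs draw on randomized saturation (Hudgens and Halloran, 2008), randomized clustering (Ugander and Yin, 2023) and extrapolation in the treatment probability (Cortez, Eichhorn and Yu, 2022). Karwa and Airoldi (2026) also treat unions of selected neighborhoods. The nonlinear estimator adapts randomized telescoping (Rhee and Glynn, 2015) and unbiased estimation of trigonometric approximations (Lepski, Nemirovski and Spokoiny, 1999).

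### 2.1 Potential outcomes framework

Unit $i\in[n]$ has fixed potential outcomes $Y_i(\mathbf z)\in[-1,1]$ for $\mathbf z\in\{0,1\}^n$. A design is any distribution on allocations $\mathbf z$. The estimand is the average direct effect
$$\bar\beta=\frac1n\sum_i\{Y_i(\mathbf e_i)-Y_i(\mathbf 0)\},$$
where $\mathbf e_i$ treats only unit $i$. An estimator is a function of $\mathbf z$ and the observed outcomes. It is linear if it has the form $w_0(\mathbf z)+\sum_iw_i(\mathbf z)Y_i(\mathbf z)$.

Our estimators also use auxiliary variables drawn by the design. Averaging over these given $\mathbf z$ preserves linearity and unbiasedness and does not increase variance.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Models and Minimax Rates

### 3.1 Structural assumptions

The network $g$ is known, may be directed, and has no loops. The neighbors of $i$ form the set $N_i=\{j:g_{ji}=1\}$, and the followers of $j$ form the set $O_j=\{i:j\in N_i\}$.

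The neighborhood interference assumption (NIA) says that $Y_i(\mathbf z)=F_i^{z_i}(\mathbf z)$, where $F_i^0$ and $F_i^1$ depend only on the treatments in $N_i$. Four assumptions may be added.

1. *Symmetrically received interference:* $F_i^a$ depends only on the number of treated neighbors.
2. *Additivity of main effects:* $F_i^1-F_i^0$ is constant.
3. *Additivity of interference effects:* $F_i^a(\mathbf z)=\mu_i^a+\sum_{j\in N_i}\gamma_{ij}^az_j$.
4. *Symmetrically sent interference,* used only with 3: $\gamma_{ij}^a$ is the same for all $i\in O_j$.

The model with all four is SANASIA. The two letters before N stand for assumptions 1 and 2, and the two after it for 3 and 4. Dropping an assumption drops its letter. These are the parameterizations in Section 4 and Appendix A of Sussman and Airoldi (2017), with the factor $z_i$ restored in the last term of their formula for SNASIA.

### 3.2 Minimax rates

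For a model $\mathsf M$, define
$$\mathcal R(\mathsf M)=\max_g\ \inf_{\text{design},\,\hat\beta}\ \sup_{Y\in\mathsf M,\ |Y|\le1}\mathbb E(\hat\beta-\bar\beta)^2 .$$
The maximum is over networks on $n$ units with $|N_i|,|O_i|\le d$ for all $i$. Define $\mathcal R_{\rm lin}(\mathsf M)$ in the same way over linear estimators, biased or not.

**Theorem 3.1.** *For $d\ge2$ and $n\ge d^2$, the following orders hold up to absolute constants.*

| Models | $n\mathcal R$ | $n\mathcal R_{\rm lin}$ |
|---|---|---|
| NIA, SNIA, ANIA, SANIA | $d$ | $d$ |
| NAIA | between $d^{5/8}$ and $d^{5/8}\log d$ | $d^{2/3}$ |
| SNAIA, NASIA, SNASIA | $d^{1/2}$ | $d^{1/2}$ |
| ANAIA, SANAIA, ANASIA, SANASIA | $1$ | $1$ |

*All upper bounds are attained by unbiased estimators and hold for every $n$. All lower bounds hold on undirected networks.*

By nesting, it suffices to prove lower bounds for the smallest model in each row and upper bounds for the maximal ones. For bounded $d$, the lower bound $1/n$ and the upper bound $d/n$ settle every entry. In all other arguments we assume that $d$ exceeds an absolute constant.

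## 4 Lower Bounds

Let $b=\lfloor d/2\rfloor+1$. Form $\lfloor n/b^2\rfloor$ blocks, each a $b\times b$ array of units $(r,c)$. Leftover units are isolated and have outcome zero. The *row network* joins units of a block that share a row. The *rook network* joins those that share a row or a column. Both have degree at most $d$.

Let $\tau$ be the average direct effect in a block. For a prior on one block, let $V(\mathbf z)$ be $b^2$ times the Bayes risk for $\tau$ under the fixed allocation $\mathbf z$.

Draw the blocks independently from this prior. They remain independent given the data, so their posterior variances add. Averaging over at most three priors, with corresponding functions $V_l$, gives
$$n\mathcal R\gtrsim\min_{\mathbf z}\max_lV_l(\mathbf z).\tag{1}$$
This covers every design, since it is a bound for every allocation. It also holds for $\mathcal R_{\rm lin}$ with $V_l$ defined by the smallest error variance of a linear estimator, because given $\mathbf z$ the error is then a sum of independent block errors.

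**Lemma 4.1.** *Suppose that the observed outcomes are $A\xi$, that $\tau=t\cdot\xi$, and that $Av=0$ with $v\ne0$.*

1. *If $\xi$ has independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$, every estimator has Bayes risk at least $(t\cdot v)^2/(\pi^2\|v\|^2)$.*
2. *If $\xi$ has identity covariance, the error of every linear estimator has variance at least $(t\cdot v)^2/\|v\|^2$.*

*Proof.* For part 1, let $s$ be the derivative of the log density in direction $v$. Then $\mathbb Es^2=\pi^2\|v\|^2$. An estimator $\hat\tau$ is constant along lines parallel to $v$, so integration by parts on these lines gives $\mathbb E[s(\hat\tau-\tau)]=t\cdot v$. Apply Cauchy–Schwarz. For part 2, the variance is $\|A^Tw-t\|^2$, and $(A^Tw-t)\cdot v=-t\cdot v$. ∎

Below, the variables $\xi$ are as in part 1 unless stated otherwise, and unspecified coordinates of $v$ are zero. Let $k_r$ be the number of treated units in row $r$, and put
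$$x_r=(k_r-1)_+/b,\qquad P=\sum_rx_r,\qquad Q=\sum_rx_r^2 .$$

### 4.1 SANASIA and SANIA

For SANASIA, take $Y_{rc}=\xi_{rc,z_{rc}}$, which has no interference. Let $v$ be $\pm1$ on each unobserved coordinate, with the sign that increases $\tau$. Then $t\cdot v=1$ and $\|v\|^2=b^2$, so $V\gtrsim1$.

For SANIA, use the row network and take $Y_{rc}=(\xi_rz_{rc}+\xi_{r,\,k_r-z_{rc}})/2$. Set $v_r=1$, and set $v_{r,k_r-1}=-1$ whenever $k_r\ge1$. No observed outcome changes, $t\cdot v=1/2$, and $\|v\|^2\le2b$. Hence $V\gtrsim b$.

### 4.2 SNASIA

We use two priors. Both lie in SNASIA on the row network and in NAIA on the rook network.

The first, $Y_{rc}=z_{rc}(\xi_0+\xi_{rc})/2$, penalizes treating few units. Take $v_0=1$ and $v_{rc}=-z_{rc}$. At most $b(1+P)$ units are treated, so
$$V_1\gtrsim\frac b{1+P}\qquad\text{if }1+P\le b/2 .$$

The second, $Y_{rc}=z_{rc}\{\xi_r+\xi_0(k_r-z_{rc})/b\}/2$, penalizes spreading treatment evenly. Taking $v_0=1$ and $v_r=-x_r$ gives
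$$V_2\gtrsim\frac{P^2}{1+Q}.$$

Let $T=\epsilon b^{\kappa}$, where $\kappa\in\{1/2,5/8,2/3\}$ and $\epsilon$ is a small constant. Take $b$ large enough that $T\ge1$, and suppose that $V_1,V_2<T$. The first bound gives $P\gtrsim b/T$. The second gives $1+Q\gtrsim P^2/T\gtrsim\epsilon^{-3}$. Therefore
$$P\gtrsim b/T,\qquad Q\gtrsim P^2/T,\tag{2}$$
with constants independent of $\epsilon$.

Since $Q\le P$, (2) implies $T^2\gtrsim b$. This is false for $\kappa=1/2$ and small $\epsilon$. By (1), $n\mathcal R(\mathrm{SNASIA})\gtrsim d^{1/2}$.

### 4.3 NAIA

By (2), a good allocation must treat some rows heavily. On the rook network this is costly, because a heavily treated row may influence every column. Take
$$Y_{rc}=\tfrac12z_{rc}\Big(\xi_c+\sum_s\psi_sz_{sc}\Big),\qquad\|\psi\|_1\le1 .$$
These outcomes satisfy NAIA, and $\tau=(\sum_c\xi_c+\sum_s\psi_s)/(2b)$.

For a set $S$ of rows, write $P_S$ and $Q_S$ for the sums restricted to $S$. Increase $\psi_s$ by $x_s$ for $s\in S$, and decrease $\xi_c$ by $\sum_{s\in S}x_sz_{sc}$. This direction preserves the observations and changes $\tau$ by $-Q_S/2$. Since $k_s\le2bx_s$ whenever $x_s>0$,
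$$\sum_c\Big(\sum_{s\in S}x_sz_{sc}\Big)^2\le\Big(\sum_{s\in S}x_s\sqrt{k_s}\Big)^2\le2bP_SQ_S.\tag{3}$$

**All estimators.** Choose $S$ uniformly among sets of $m=\lfloor\sqrt b\rfloor$ rows. Put $\psi_s=\xi'_s/m$ on $S$ and $\psi_s=0$ elsewhere. Revealing $S$ can only lower the Bayes risk, so Lemma 4.1 and (3) give
$$V_3\gtrsim b\,\mathbb E\frac{Q_S}{1+2P_S}=m\sum_rx_r^2\,\mathbb E\Big[\frac1{1+2P_S}\Bigm|r\in S\Big]\gtrsim\frac{\sqrt b\,Q}{1+P/\sqrt b}.$$
The last step uses Jensen's inequality and $\mathbb E[P_S\mid r\in S]\le1+Pm/b$. Under (2),
$$V_3\gtrsim\min(\sqrt b\,P^2,\,bP)/T\gtrsim\min(b^{5/2}/T^3,\,b^2/T^2).$$
This exceeds $T$ for $\kappa=5/8$ and small $\epsilon$. Hence $n\mathcal R(\mathrm{NAIA})\gtrsim d^{5/8}$.

**Linear estimators.** Let $\psi=\pm\mathbf e_s$, with a uniform row $s$ and a fair sign, and let the $\xi_c$ be independent fair signs. The vector $(\sqrt b\,\psi,\xi)$ has identity covariance. Part 2 of Lemma 4.1, with $S$ the set of all rows, gives
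$$V_4\gtrsim\frac{bQ}{1+P}.$$
Under (2), $V_4\gtrsim b^2/T^2$, which exceeds $T$ for $\kappa=2/3$ and small $\epsilon$. Hence $n\mathcal R_{\rm lin}(\mathrm{NAIA})\gtrsim d^{2/3}$.

## 5 Linear Unbiased Estimation

When interference is additive, extend $F_i^a$ affinely to $[0,1]^n$, where it remains bounded by 1. Put $\gamma_{ij}^a=0$ for $j\notin N_i$, and define
$$\theta_{ij}=|\gamma_{ij}^0|+|\gamma_{ij}^1|,\qquad\Theta_{ik}=\sum_{j\in N_k}\theta_{ij},\qquad c_j=\sum_i\theta_{ij},\qquad C_k=\sum_i\Theta_{ik}.$$
Thus $c_j$ is the total influence of unit $j$, and $C_k$ is that of the set $N_k$. Boundedness gives $\sum_j\theta_{ij}\le4$, so
$$\Theta_{ik}\le4,\quad c_j\le4d,\quad\sum_jc_j\le4n,\quad C_k\le4d^2,\quad\sum_kC_k\le4nd.\tag{4}$$

### 5.1 NIA and ANAIA

These two bounds are standard, and we include them for completeness.

Under NIA, treat units independently with probability $1/(d+1)$, and use inverse probability weights for the events $\{z_i=a,\ \mathbf z_{N_i}=\mathbf 0\}$. Fix $a$. Each weight has variance $O(d)$. Two of the events are incompatible only for adjacent units, and then their weights have covariance $-1$. Otherwise the covariance is $O(m/d)$, where $m$ is the number of shared coordinates. These numbers sum to at most $(d+1)^2$ for each unit, so the estimator has variance $O(d/n)$.

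Under ANAIA, use fair coins and put $s_i=2z_i-1$. Then
$$2\sum_is_iY_i=n\bar\beta+2\sum_is_i\,\mathbb EY_i+\sum_{i,j}\gamma^0_{ij}s_is_j .$$
This has mean $n\bar\beta$ and variance at most $12n$.

### 5.2 SNAIA and NASIA

The next design measures most outcomes at low exposure. A few seed units have their neighborhoods treated heavily, which permits extrapolation to zero exposure.

**Definition 5.1 (Seed design).** Fix $p\le1/100$, $\eta\le1$, and rates $\lambda_k\in(0,p]$ with $\sum_{k\in O_j}\lambda_k\le\eta$ for all $j$. Fix a finitely supported distribution $\nu$ on $(0,1]$. Its mean $\bar x$ must satisfy $\bar x\eta\le p\le\bar x$, and its largest value $x^*$, which has mass $\nu^*$, must be at least $1/4$.

Each unit $k$ independently draws a collection $\omega_k$ of variables:

- An exponential *main clock* $E_k$ of rate $\lambda_k$. The unit is a *seed* if $E_k\le1$, which has probability $q_k$.
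- An exponential *private clock* of rate $\eta-\sum_{i\in O_k}\lambda_i$.
- An *intensity* from $\nu$ for each of its two clocks, and a uniform variable $U_k$ on $[0,1]$.
- A label $\ell_k$. A seed receives label 0 or 1 with equal probability. A non-seed receives each label with probability $(p-q_k/2)/(1-q_k)$ and is otherwise unlabeled.

Apart from the dependence of the label on seed status, these draws are independent. A labeled unit $j$ receives $z_j=\ell_j$. An unlabeled unit $j$ watches its private clock and the main clocks of $O_j$. If none rings by time 1, then $z_j=0$. Otherwise $j$ joins the *cluster* of the first clock to ring, and is treated if $U_j$ is at most that clock's intensity.

Each label has marginal probability $p$, and the clocks watched by any unit have total rate $\eta$. Write $x_i$ for the intensity of the main clock of $i$. For $j\in N_i$,
$$\mathbb E[z_j\mid\omega_i]=p+(1-2p)\Big\{\bar x\big(1-e^{-(\eta-\lambda_i)\min(E_i,1)}\big)+\mathbf 1\{E_i\le1\}\,x_ie^{-(\eta-\lambda_i)E_i}\Big\}.$$
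This does not depend on $j$.

Let $\mathcal L_i^a$ be the event that $i$ is a non-seed with label $a$. Let $\mathcal H_i^a$ be the event that $i$ is a seed with label $a$ and $x_i=x^*$. The conditional means of $z_j$ on these events are known numbers $\pi_i^L\le2p$ and $\pi_i^H\ge(1-2p)/(4e)$. Put $\kappa_i=\pi_i^L/(\pi_i^H-\pi_i^L)\lesssim p$, and define
$$u_i=(1+\kappa_i)\sum_a(2a-1)\frac{\mathbf 1\{\mathcal L_i^a\}}{\mathbb P(\mathcal L_i^a)},\qquad v_i=\kappa_i\sum_a(2a-1)\frac{\mathbf 1\{\mathcal H_i^a\}}{\mathbb P(\mathcal H_i^a)},$$
$$L=\sum_iu_iY_i,\qquad H=\sum_iv_iY_i.$$
Since $(1+\kappa_i)\pi_i^L-\kappa_i\pi_i^H=0$, the estimator $(L-H)/n$ is unbiased under NAIA.

**Lemma 5.2.** *Assume NAIA. Let $\mathcal F$ be generated by all clocks and labels, and let $\bar L=\mathbb E[L\mid\mathcal F]$. Then*
$$\operatorname{Var}(\bar L-H)\lesssim\frac np+npd+\sum_k\Big(\frac{p^2}{\lambda_k\nu^*}+\bar x^2\lambda_kC_k^2\Big).$$

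The proof is in Appendix A.

**Proposition 5.3.** *Under SNAIA or NASIA, a seed design admits an LUE with variance $O(\sqrt d/n)$.*

*Proof.* Let $\bar d_k=d+\sum_{j\in N_k}\sum_{i\in O_j}1/|N_i|$, so that $\sum_k\bar d_k\le2nd$. Under SNAIA, $\theta_{ij}\le4/|N_i|$. Under NASIA, $C_k\le d\sum_j\theta_{kj}\le4d$. In both cases $C_k\le4\bar d_k$.

Take $\nu$ to be the point mass at 1, so that $L=\bar L$. With $p=\eta=d^{-1/2}$ and $\lambda_k=p/\bar d_k$, Lemma 5.2 gives the result. ∎

### 5.3 NAIA

Without symmetry, the experimenter cannot tell which neighborhoods are influential. The next design treats units where the neighborhoods of two seeds meet. The outcome of one seed then offsets the disturbance caused by the other.

Put $\varepsilon=d^{-1/3}$, $p=\varepsilon^2$, $q=\varepsilon/d$, $o=q/(1-q)$ and $\rho=(1-2p)(1-q)^d$. Call a pair of distinct units $k,k'$ *light* if $|N_k\cap N_{k'}|\le d^{1/3}$, and *heavy* otherwise. Let $n_j$ count the light pairs in $O_j$, and let $n_{kj}$ count those that contain $k$.

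Draw independent seed indicators $s_k$ with mean $q$, and draw labels as in Definition 5.1 with $q_k=q$. Labeled units receive their label. An unlabeled unit $j$ is treated, independently, with probability $\pi_j=(1-q)^{d-|O_j|}\tilde\pi_j(T_j)$. Here $T_j$ is the set of seeds in $O_j$, and
$$\tilde\pi_j(T)=\begin{cases}1&T\text{ is a light pair},\\ o(2d-n_{kj})&T=\{k\},\\ o^2(4d^2-2d|O_j|+n_j)-p(1-2\varepsilon)/\rho&T=\emptyset,\\0&\text{otherwise}.\end{cases}$$
For large $d$ these are probabilities. The second is $O(\varepsilon)$ and the third is $O(\varepsilon^2)$.

For $i\in O_j$, summing over the values of $T_j$ gives
$$\mathbb Ez_j=p+\rho\{\tilde\pi_j(\emptyset)+o^2(2d|O_j|-n_j)\},\qquad\mathbb E[s_iz_j]=qp+2d\rho o^2.$$
Hence $h_i=(1-2ds_i)/(1-2\varepsilon)$ satisfies $\mathbb Eh_i=1$ and $\mathbb E[h_iz_j]=0$ for $j\in N_i$. Given the seeds, $\ell_i$ is independent of $\mathbf z_{N_i}$. It follows that
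$$\hat\beta_{\rm lin}=\frac1n\sum_{i,a}(2a-1)\frac{h_i\mathbf 1\{\ell_i=a\}}{\mathbb P(\ell_i=a\mid s_i)}Y_i$$
is unbiased under NAIA.

**Proposition 5.4.** *Under NAIA, $\operatorname{Var}\hat\beta_{\rm lin}\lesssim d^{2/3}/n$.*

The proof is in Appendix B.

## 6 Nonlinear Unbiased Estimation

By (4), few neighborhoods can be highly influential. We will estimate the influence of each cluster and correct for it only when it is large. The difficulty is to do this without introducing bias.

### 6.1 Design

Let $x^{(-1)}=1/d$ and $x^{(l+1)}=\sqrt{x^{(l)}}$. Let $J$ be the first index with $x^{(J)}\ge1/4$. Then $J\lesssim\log\log d$ and $x^{(J)}<1/2$.

Let $\nu$ give $x^{(0)},\dots,x^{(J)}$ masses proportional to $1/x^{(l)}$. Thus $\nu(x^{(l)})\asymp d^{-1/2}/x^{(l)}$ and $\bar x\asymp Jd^{-1/2}$. Use the seed design with
$$p=\frac{d^{-5/8}}{\log d},\qquad\lambda_k=\frac{d^{-11/8}}{\log^3d},\qquad\eta=d\lambda_k .$$
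Lemma 5.2 and (4) give
$$\operatorname{Var}(\bar L-H)\lesssim nd^{5/8}\log d.\tag{5}$$

Given $\mathcal F$, the nonempty clusters $W$ are fixed disjoint sets of size at most $d$, and their intensities $x_W$ are independent draws from $\nu$. Given the intensities as well, clustered units are treated independently. Put $\hat c_j=\sum_iu_i\gamma_{ij}^{\ell_i}$, summing over labeled units, and $\hat c_W=\sum_{j\in W}\hat c_j$. Then
$$L-\bar L=\sum_W\sum_{j\in W}\hat c_j(z_j-x_W)+\sum_W(x_W-\bar x)\hat c_W.\tag{6}$$
Only the last sum needs correction.

### 6.2 Statistics whose means do not depend on intensity

For $j\in W$, define the observable quantities
$$S_j=\sum_{i\in O_j}u_iY_i,\qquad\chi_j=\frac{z_j-x_W}{x_W(1-x_W)},\qquad y_j=\chi_jS_j.$$
Only labeled units have $u_i\ne0$, and $\mathcal F$ fixes their treatments. So $S_j$ is affine in the clustered treatments, with $\mathcal F$-measurable coefficients. Write $M_{jj'}$ for the coefficient of $z_{j'}$, and note that $M_{jj}=\hat c_j$.

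**Lemma 6.1.** *For any set $I$ of clustered units, the mean of $\prod_{j\in I}y_j$ given $\mathcal F$ and all intensities is the permanent of $(M_{jj'})_{j,j'\in I}$. In particular, it does not depend on the intensities.*

*Proof.* The product $\prod_{j\in I}S_j$ has degree at most $|I|$. A monomial that omits some $z_j$ with $j\in I$ is orthogonal to $\prod_{j\in I}\chi_j$. The only remaining monomial is $\prod_{j\in I}z_j$, whose coefficient is the permanent. Finally, $\mathbb E[\chi_jz_j]=1$. ∎

We may therefore use any multilinear polynomial in the $y_j$. Let $e_r$ be the $r$th elementary symmetric polynomial in $(y_j)_{j\in W}$. With a large constant $K$, put
$$D=\lceil10\log d\rceil,\quad\Psi(u)=\frac{4^D\sin^{2D}(u/2)}{\binom{2D}D},\quad\sigma_l=\frac{d^{3/2}}{\sqrt{x^{(l)}}},\quad t_l=KD\sigma_l\sqrt{\log d}.$$
For each cluster, define $\varphi_{-1}=0$ and
$$\varphi_l=\sum_{r\ge1}\Psi^{(r-1)}(0)\,t_l^{1-r}e_r\qquad(l\ge0).$$

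Call $W$ *regular* if each $j\in W$ has at most $4pd$ labeled followers. The next lemma says that $\varphi_l$ behaves like a thresholded estimate of $\hat c_W$.

**Lemma 6.2.** *If $W$ is regular, $l\ge-1$ and $x_W\ge x^{(l)}$, then*
$$\mathbb E[(\hat c_W-\varphi_l)^2\mid\mathcal F,\text{ intensities}]\lesssim\sigma_l|\hat c_W|\log^3d+1 .$$

The proof is in Appendix C.

### 6.3 The estimator

The function $f_l(x)=x\mathbf 1\{x>x^{(l)}\}-(J-l)x\mathbf 1\{x=x^{(l)}\}$ has mean zero under $\nu$. For regular clusters, put
$$G_W=\sum_{l=0}^{J-1}f_l(x_W)(\varphi_l-\varphi_{l-1}),$$
and put $G_W=0$ otherwise.

**Theorem 6.3.** *Under NAIA, with outcomes bounded by 1 and in- and out-degrees at most $d$, the estimator $\hat\beta=(L-H-\sum_WG_W)/n$ is unbiased and has variance $O(d^{5/8}\log d/n)$.*

*Proof.* Lemma 6.1 gives $\mathbb E[G_W\mid\mathcal F]=0$, which proves unbiasedness.

Put $R_W=(x_W-\bar x)\hat c_W-G_W$. For distinct clusters, each term of $R_WR_{W'}$ is a multilinear polynomial in the $y_j$, multiplied by a centered function of $x_W$ and a centered function of $x_{W'}$. By Lemma 6.1, its mean given $\mathcal F$ is zero. So the $R_W$ are conditionally centered and uncorrelated.

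Given the clocks, the $u_i$ are independent, with $\mathbb E|u_i|\lesssim1$ and $\mathbb Eu_i^2\lesssim1/p$. A unit can be clustered only if one of the clocks it watches rings by time 1, which has probability at most $\eta$. By (4),
$$\mathbb E\sum_W(1+|\hat c_W|)\lesssim\eta n,\qquad\mathbb E\sum_W\sum_{j\in W}\hat c_j^2\lesssim\eta n(d+1/p).\tag{7}$$
The first sum in (6) therefore has variance $O(\bar x\eta nd)=O(npd)$.

Now let $W$ be regular, and write $\Delta_l=\hat c_W-\varphi_l$. If $x_W=x^{(m)}$, telescoping gives
$$x_W\hat c_W-G_W=x^{(m)}\{\Delta_{m-1}+(J-m)(\Delta_{m-1}-\Delta_m)\}.$$
The variable $R_W$ is the centered version of this quantity. We have $\sigma_m\le\sigma_{m-1}$ and $\nu(x^{(m)})(x^{(m)})^2\sigma_{m-1}\asymp d$, so Lemma 6.2 yields
$$\mathbb E[R_W^2\mid\mathcal F]\lesssim J^3\big(d|\hat c_W|\log^3d+1\big).$$
By (7), regular clusters contribute $O(J^3nd^{5/8})$ to the variance.

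A unit has more than $4pd$ labeled followers with probability at most $e^{-2pd/3}$, by Chernoff's bound. Since $|\hat c_W|\lesssim d^2/p$ always, irregular clusters contribute $O(n)$. Combining these bounds with (5) and (6) completes the proof. ∎

This also completes the proof of Theorem 3.1.

## 7 Discussion

Theorem 3.1 shows how far linear unbiased estimation can be improved, for bounded outcomes and in the worst case over networks with $n\ge d^2$. In eleven models, a suitable design leaves only a constant factor to gain. These include SANIA, the main working model of Sussman and Airoldi, which has the same worst-case rate as NIA.

Under NAIA the loss from linearity is polynomial in $d$, and it also occurs under their integrated criterion. The priors of Section 4 do not depend on the design. For one fixed mixture of them, the MIV LUE has integrated variance $\gtrsim d^{2/3}/n$ under every design, while Theorem 6.3 achieves $O(d^{5/8}\log d/n)$. The guaranteed ratio $d^{1/24}/\log d$ grows very slowly, so we do not claim a gain at practical degrees.

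We have not removed the logarithmic gap for NAIA, and we have not determined the rates when $n<d^2$. Particular networks may also allow better rates than the worst case.

## Appendix A Variance under the Seed Design

The Efron–Stein inequality (Steele, 1986) states that a function $Z$ of independent variables $\omega_k$ satisfies $\operatorname{Var}Z\le\frac12\sum_k\mathbb E(Z-Z^{(k)})^2$. Here $Z^{(k)}$ is obtained by replacing $\omega_k$ with an independent copy $\omega_k'$.

**Lemma A.1.** *Assume NAIA. Let $Z=\sum_{i,a}w_i^aF_i^a(\zeta)$, where $w_i^a$ depends only on $\omega_i$ and $\zeta\in[0,1]^n$ is a function of $\omega$. Write $|w_i|=|w_i^0|+|w_i^1|$. Suppose that resampling $\omega_k$ changes $\zeta_j$ by at most $A_k\mathbf 1\{j=k\}+B_k\mathbf 1\{j\in N_k\}$, where $A_k,B_k\in[0,1]$ depend only on $(\omega_k,\omega'_k)$. If $\sum_{k\in O_j}\mathbb EB_k^2\le2$ for all $j$, then*
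$$\operatorname{Var}Z\lesssim\sum_i\mathbb E|w_i|^2+\sum_k\mathbb E[A_k^2]\Big(\sum_i\theta_{ik}\mathbb E|w_i|\Big)^2+\sum_k\mathbb E[B_k^2]\Big(\sum_i\Theta_{ik}\mathbb E|w_i|\Big)^2 .$$

*Proof.* We have
$$|Z-Z^{(k)}|\le|w_k|+|w_k'|+\sum_{i\ne k}|w_i|(A_k\theta_{ik}+B_k\Theta_{ik}).$$
Square this and use independence. Besides the stated terms, we obtain $\sum_i\mathbb E|w_i|^2\sum_k(\theta_{ik}^2\mathbb EA_k^2+\Theta_{ik}^2\mathbb EB_k^2)$. The inner sum is bounded, because $\sum_k\theta_{ik}^2\le16$ and
$$\sum_k\Theta_{ik}^2\mathbb EB_k^2\le4\sum_j\theta_{ij}\sum_{k\in O_j}\mathbb EB_k^2\le32.\qquad∎$$

*Proof of Lemma 5.2.* Let $I_k$ indicate that $k$ is a seed in at least one of the two copies, so that $\mathbb EI_k\le2\lambda_k$.

For $H$, take $\zeta=\mathbf z$, $A_k=1$ and $B_k=I_k$. Since $\mathbb E|v_i|\lesssim p$ and $\mathbb Ev_i^2\lesssim p^2/(\lambda_i\nu^*)$,
$$\operatorname{Var}H\lesssim p^2\sum_k\Big(\frac1{\lambda_k\nu^*}+c_k^2+\lambda_kC_k^2\Big).$$

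For $\bar L$, take $\zeta=\mathbb E[\mathbf z\mid\mathcal F]$. Its coordinates equal $\ell_j$ for labeled units, $\bar x$ for clustered units, and 0 otherwise. Take $B_k=\bar xI_k$. Let $A_k=1$ if $k$ is labeled in either copy. Otherwise let $A_k$ be $\bar x$ times the indicator that its private clock rings by time 1 in either copy. Then $\mathbb EA_k^2\le4p+2\bar x^2\eta\le6p$. Since $\mathbb E|u_i|\lesssim1$ and $\mathbb Eu_i^2\lesssim1/p$,
$$\operatorname{Var}\bar L\lesssim\frac np+\sum_k\big(pc_k^2+\bar x^2\lambda_kC_k^2\big).$$
Now use $\sum_kc_k^2\lesssim nd$ and $p\le\bar x$. ∎

## Appendix B The Linear Estimator under NAIA

We prove Proposition 5.4 by conditioning $Z=n\hat\beta_{\rm lin}$ on the seed vector $s$.

### B.1 Conditional variance

Apply Lemma A.1 given $s$, with $\zeta=\mathbf z$, $B_j=0$ and $\mathbb E[A_j^2\mid s]\lesssim p+s_j+\pi_j$. Writing $X_j=c_j+d\sum_i\theta_{ij}s_i$, we get
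$$\mathbb E\operatorname{Var}(Z\mid s)\lesssim n(1/p+qd^2)+\sum_j\mathbb E[(p+s_j+\pi_j)X_j^2].$$
The variable $s_j$ is independent of $X_j$, and $\mathbb EX_j^2\lesssim c_j^2+\varepsilon d\sum_i\theta_{ij}^2$. When $\pi_j\ne0$, the set $O_j$ contains at most two seeds, so $X_j^2\lesssim c_j^2+d^2\sum_i\theta_{ij}^2s_i$. Also $\mathbb E\pi_j\lesssim\varepsilon^2$, and $\mathbb E[s_i\pi_j]\lesssim q\varepsilon$ for $i\in O_j$.

By (4), the sum over $j$ is $O(n\varepsilon^2d)$. The whole expression is therefore $O(nd^{2/3})$.

### B.2 Conditional mean

Let $\zeta_j=\mathbb P(\ell_j=1\mid s_j)$. Then
$$\mathbb E[Z\mid s]=\sum_ih_i(F_i^1-F_i^0)(\zeta)+\frac{1-2p}{1-q}\sum_j\Xi_j,\qquad\Xi_j=(1-s_j)\pi_j\sum_i(\gamma_{ij}^1-\gamma_{ij}^0)h_i.$$
The first sum has variance $O(n\varepsilon d)$, by Lemma A.1 with $\mathbb EA_k^2\le2q$ and $B_k=0$.

For $\Xi=\sum_j\Xi_j$, use the orthogonal expansion $\Xi=\sum_T\hat\Xi(T)\prod_{k\in T}(s_k-q)$. It gives
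$$\operatorname{Var}\Xi\le\sum_{T\ne\emptyset}q^{|T|}\hat\Xi(T)^2,\qquad\hat\Xi(T)=\sum_{j:\,T\subseteq O_j\cup\{j\}}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}m_j(T,T'),$$
where $m_j(T,T')$ is the mean of $\Xi_j$ given that the seeds in $T$ are exactly $T'$.

This mean vanishes unless $T'$ is empty, a singleton in $O_j$, or a light pair in $O_j$. Put $c_{kj}=c_j+d\theta_{kj}$, so that $c_{kj}\lesssim d$ and $\sum_{k\in O_j\cup\{j\}}c_{kj}\lesssim dc_j$.

The event $T_j=T_0\supseteq T'$ has conditional probability at most $q^{|T_0\setminus T'|}$. On it, $|\Xi_j|\lesssim\tilde\pi_j(T_0)(c_j+d\sum_{k\in T_0}\theta_{kj})$. Summing over $T_0$ gives
$$|m_j(T,\emptyset)|\lesssim\varepsilon^2c_j,\qquad|m_j(T,\{k\})|\lesssim\varepsilon c_{kj},\qquad|m_j(T,\{k,k'\})|\lesssim c_{kj}+c_{k'j}.$$

**Terms with $|T|=r\ge2$.** Write $|\hat\Xi(T)|\le\alpha_T+\alpha'_T$, where $\alpha_T$ sums $|m_j(T,T')|$ over $|T'|\le1$ and $\alpha'_T$ sums it over light pairs. At most $d+1$ units $j$ occur for each $T$, and at most $d^{1/3}$ for each light pair. Hence $\alpha_T\lesssim r\varepsilon d^2$ and $\alpha'_T\lesssim r^2d^{4/3}$.

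Counting subsets of $O_j\cup\{j\}$ and using $\sum_jc_j\le4n$ gives
$$\sum_{|T|=r}q^r\alpha_T\lesssim\frac{n\varepsilon^{r+1}}{(r-1)!},\qquad\sum_{|T|=r}q^r\alpha'_T\lesssim\frac{n\varepsilon^r}{(r-2)!}.$$
The terms with $r\ge2$ thus contribute $O(n\varepsilon^4d^2+n\varepsilon^2d^{4/3})=O(nd^{2/3})$.

**Terms with $T=\{k\}$.** For a light pair $i,k\in O_j$, the design gives an exact cancellation:
$$\mathbb E[(1-2ds_i)\pi_j\mid s_k=1]=(1-q)^{d-1}(2do-2do)=0 .$$
The same expectation is $O(\varepsilon)$ for a heavy pair and $O(\varepsilon d)$ for $i=k$. Therefore
$$|\hat\Xi(\{k\})|\lesssim\varepsilon^2(c_k+C_k)+\varepsilon d+\varepsilon\sum_{i:\,\{i,k\}\text{ heavy}}\Theta_{ik}.$$
Since $\sum_i|N_i\cap N_k|\le d^2$, unit $k$ lies in at most $d^{5/3}$ heavy pairs. The right side is therefore $O(d^{4/3})$, and its sum over $k$ is $O(n\varepsilon d)$ by (4). These terms contribute $O(q\,d^{4/3}\,n\varepsilon d)=O(nd^{2/3})$. ∎

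## Appendix C Proof of Lemma 6.2

Condition on $\mathcal F$, all intensities, and the treatments outside $W$. Write $x=x_W\in[d^{-1/2},1/2]$.

Regularity gives $|S_j|\lesssim d$ for every allocation on $W$. Since $S_j$ is affine, we can write
$$S_j=\bar S_j+\sum_{j'\in W}M_{jj'}(z_{j'}-x),\qquad|\bar S_j|+\sum_{j'\in W}|M_{jj'}|\lesssim d .$$
In particular $|\hat c_W|\lesssim d^2=\sigma_{-1}$, which settles the case $l=-1$.

For $l\ge0$, drop the subscript $l$, and note that $d^3/x\le\sigma^2\le d^{7/2}$. Put $X=e_1=\sum_jy_j$, which always satisfies $|X|\lesssim d^{5/2}$.

**Concentration.** Order the units of $W$. Then $X-\hat c_W$ equals
$$\sum_j\Big[\chi_j\Big(\bar S_j+\sum_{j'<j}M_{jj'}(z_{j'}-x)\Big)+M_{jj}\{\chi_j(z_j-x)-1\}\Big]+\sum_j\chi_j\sum_{j'>j}M_{jj'}(z_{j'}-x).$$
The first sum is a martingale in increasing order, and the second in decreasing order. Each has increments of size $O(d/x)=O(\sigma d^{-1/4})$ and total conditional variance $O(\sigma^2)$.

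Freedman's (1975) inequality says that a martingale with increments at most $B$ in absolute value and total conditional variance at most $v$ deviates by more than $u$ with probability at most $2\exp\{-u^2/(2v+2Bu)\}$. So for an absolute constant $K_0$,
$$\mathbb P\big(|X-\hat c_W|>K_0\sigma\sqrt{\log d}\big)\le d^{-100},\qquad\mathbb E(X-\hat c_W)^2\lesssim\sigma^2\log d.\tag{8}$$

Let $N$ be the number of treated units in $W$. Since $\chi_j^2\le z_j/x^2+4$,
$$\|y\|^2\lesssim\sigma^2\{1+N/(xd)\}.\tag{9}$$

**Large influence.** Expand $\Psi(u)=\sum_{|m|\le D}\Psi_me^{\mathrm imu}$, where $\Psi_m=(-1)^m\binom{2D}{D+m}/\binom{2D}D$. Thus $\Psi_0=1$, $\Psi_{-m}=\Psi_m$ and $|\Psi_m|\le1$. With $\Phi(\zeta)=\prod_{j\in W}(1+\zeta y_j)=\sum_re_r\zeta^r$, we have
$$\varphi=X+\sum_{m\ne0}\Psi_m\frac t{\mathrm im}\Phi(\mathrm im/t),$$
where the constant terms of $\Phi$ cancel by symmetry.

Each $|\Phi(\mathrm im/t)|$ is at most $\exp\{D^2\|y\|^2/(2t^2)\}$. This bound has fourth moment $O(1)$, by (9) and the binomial moment generating function. Hence
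$$\{\mathbb E(\varphi-X)^4\}^{1/4}\lesssim t\log D.\tag{10}$$
Together with (8), this gives $\mathbb E(\hat c_W-\varphi)^2\lesssim\sigma^2\log^3d\,\log^2D$. Since $\log^2D\lesssim\sqrt{\log d}$, the lemma follows when $|\hat c_W|\ge\sigma\sqrt{\log d}$.

**Small influence.** Suppose that $|\hat c_W|<\sigma\sqrt{\log d}$. By (8), (9) and Chernoff's bound for $N$, we have $|X|+\|y\|\le t/(2D)$ with probability at least $1-2d^{-100}$, provided $K$ is large enough.

On this event, the inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives $|\Phi(\zeta)|\le e^{3/2}$ for $|\zeta|=2D/t$. Cauchy's estimate then gives $|e_r|\le e^{3/2}\{t/(2D)\}^r$.

Now $\Psi^{(r-1)}(0)=0$ for $r\le2D$, and $|\Psi^{(r-1)}(0)|\le3D^r$ for all $r\ge1$. So on this event
$$|\varphi|\lesssim t\sum_{r>2D}2^{-r}=t\,4^{-D}\lesssim1 .$$
By (10), $\mathbb E\varphi^4\lesssim d^{10}$, so by Cauchy–Schwarz the complementary event contributes $O(1)$ to $\mathbb E\varphi^2$. Therefore
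$$\mathbb E(\hat c_W-\varphi)^2\lesssim\hat c_W^2+1\le\sigma|\hat c_W|\sqrt{\log d}+1.\qquad∎$$
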